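# Transformation-Invariant Learning Beyond the Composed VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Shao and Abbe (2024) showed that $O((\mathrm{vc}(\mathcal H\circ\mathcal T)+\log(1/\delta))/\varepsilon^2)$ examples suffice to learn a classifier that competes with a class $\mathcal H$ in worst-case risk over transformations $\mathcal T$. They asked whether improper learning can do better. We give an improper rule whose bound is never worse than theirs, up to constants, and can be smaller by an unbounded factor. In particular, $\mathrm{vc}(\mathcal H\circ\mathcal T)$ can be replaced by $\sup_h\mathrm{vc}(h\circ\mathcal T)+\mathrm{lit}(\mathcal H)\log(1/\varepsilon)$, where $\mathrm{lit}$ is the Littlestone dimension. Our general bound is optimal in the worst case, including the logarithm. A second rule matches the empirical min-max value up to $O(\sqrt{\mathrm{lit}(\mathcal H)\log(m/\delta)/m})$ with no assumption on $\mathcal T$. Both rules output a single deterministic classifier. Finally, we show that finite Littlestone dimension is necessary for guarantees that hold across collections of transformations.

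## 1 Introduction

A classifier trained on one distribution is often deployed on transformed versions of it. Montasser, Shao and Abbe (2024), henceforth MSA, model this with an unknown distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{\pm1\}$, and a known collection $\mathcal T$ of maps $\mathcal X\to\mathcal X$. For a distribution or sample $P$, write
$$\mathrm{err}(h,T(P))=\Pr_{(x,y)\sim P}[h(T(x))\ne y],\qquad R(h,P)=\sup_{T\in\mathcal T}\mathrm{err}(h,T(P)).$$
Given a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $S\sim\mathcal D^m$, the learner must, with probability at least $1-\delta$, output $\hat h:\mathcal X\to\mathcal Y$ such that
$$R(\hat h,\mathcal D)\le \mathsf{OPT}_\infty+\varepsilon,\qquad \mathsf{OPT}_\infty=\inf_{h\in\mathcal H}R(h,\mathcal D).\tag{1}$$

The main theorem of MSA (their Theorem 2.1) says that minimizing $R(h,S)$ over $\mathcal H$ solves Objective 1 with
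$$m=O\left(\frac{\mathrm{vc}(\mathcal H\circ\mathcal T)+\log(1/\delta)}{\varepsilon^2}\right),\qquad \mathcal H\circ\mathcal T=\{h\circ T:h\in\mathcal H,\ T\in\mathcal T\}.\tag{2}$$
To our knowledge, this is the best general bound in the literature. MSA also give instances on which proper rules need $\Omega(\mathrm{vc}(\mathcal H\circ\mathcal T))$ examples, and they leave improper rules open.

In adversarially robust learning, the analogous question was recently settled by aggregating predictors trained on subsamples (Montasser, 2026; Hanneke and Shaeiri, 2026). There, $\mathrm{vc}(\mathcal H)$ is the right parameter. Objective 1 behaves differently. A majority vote can double the worst-case risk, and we show that for some VC classes no learner avoids this loss. The Littlestone dimension determines when it can be avoided.

**Our Contributions.** Let
$$\kappa(h)=\mathrm{vc}(\{h\circ T:T\in\mathcal T\}),\qquad \kappa=\sup_{h\in\mathcal H}\kappa(h)\le \mathrm{vc}(\mathcal H\circ\mathcal T).$$
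Thus $\kappa$ measures what the transformations can do to one classifier at a time.

1. In Section 2 (Theorem 2.3), we introduce a relative Littlestone dimension $\mathrm{lit}_k(\mathcal H,\mathcal T)$. For every $k\ge\kappa$, we solve Objective 1 with
$$O\left(\frac{k+\mathrm{lit}_k(\mathcal H,\mathcal T)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)$$
examples. Taking $k=\mathrm{vc}(\mathcal H\circ\mathcal T)$ recovers (2). Taking $k=\kappa$ gives $O(\log(1/(\varepsilon\delta))/\varepsilon^2)$ on the hard instances of MSA, which answers their question.
2. In Theorem 2.4, we prove a matching lower bound for all learners, proper or not.
3. In Section 3 (Theorem 3.1), we allow arbitrary $\mathcal T$, including $\kappa=\infty$, and obtain
$$R(\hat h,\mathcal D)\le\min_{h\in\mathcal H}R(h,S)+O\Big(\sqrt{\mathrm{lit}(\mathcal H)\log(m/\delta)/m}\Big).$$
4. In Section 4 (Theorem 4.1), we show that $\mathcal H$ is learnable under every $\mathcal T$ with $\kappa<\infty$ if and only if $\mathrm{lit}(\mathcal H)<\infty$.

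Throughout, $\mathcal H$ and $\mathcal T$ are nonempty. A learner may use randomness during training, but its output is one function $\mathcal X\to\mathcal Y$, as in (2). We adopt the usual measurability conventions of VC theory.

## 2 Minimizing Worst-Case Risk Improperly

For a class $\mathcal G$ and a sequence $Q$ of labeled points, let $\mathcal G_Q$ be the members of $\mathcal G$ consistent with $Q$. A *mistake tree* of depth $r$ is a complete binary tree whose internal nodes are labeled by points of $\mathcal X$. Each root-to-leaf path is read as a sequence $Q$ of $r$ labeled points. The class $\mathcal G$ *shatters* the tree if every $\mathcal G_Q$ is nonempty.

The Littlestone dimension $\mathrm{lit}(\mathcal G)$ is the largest depth of a shattered tree, with $\mathrm{lit}(\emptyset)=-1$. For nonempty classes it equals the optimal online mistake bound (Littlestone, 1988). If $0\le\mathrm{lit}(\mathcal G)<\infty$, then at every $x$ one of the two classes $\mathcal G_{(x,\pm1)}$ has smaller dimension.

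Our variant counts only leaves that are still too complex for (2).

**Definition 2.1.** For an integer $k\ge0$, the class $\mathcal G$ *$k$-shatters* a mistake tree if $\mathrm{vc}(\mathcal G_Q\circ\mathcal T)>k$ for every root-to-leaf path $Q$. Let $\mathrm{lit}_k(\mathcal G,\mathcal T)$ be the least $r\ge0$ such that $\mathcal G$ $k$-shatters no tree of depth $r$, or $\infty$ if there is no such $r$.

**Lemma 2.2.**

- (a) $\mathrm{lit}_k(\mathcal G,\mathcal T)=0$ if and only if $\mathrm{vc}(\mathcal G\circ\mathcal T)\le k$.
- (b) If $k\ge\kappa$, then $\mathrm{lit}_k(\mathcal H,\mathcal T)\le\mathrm{lit}(\mathcal H)$.
- (c) If $1\le\mathrm{lit}_k(\mathcal G,\mathcal T)<\infty$, then every $x$ has a label $y$ with $\mathrm{lit}_k(\mathcal G_{(x,y)},\mathcal T)<\mathrm{lit}_k(\mathcal G,\mathcal T)$.
- (d) For each single $T\in\mathcal T$, $\mathrm{vc}(\mathcal H\circ T)\le k+\mathrm{lit}_k(\mathcal H,\mathcal T)$.

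The proof is in Appendix B. Our rule trains on half-samples. It then discards predictors until the survivors either nearly agree at every point or lie in a class to which (2) applies.

> **Algorithm 1: Subsample and Restrict**
>
> **Input:** $k$, $\eta=\varepsilon/4$, and $3n$ examples, arranged as $n$ pairs $(z_{i,+1},z_{i,-1})$ and a further sample $S^\circ$ of size $n$.
>
> 1. For $\sigma\in\{\pm1\}^n$, let $S_\sigma=(z_{i,\sigma_i})_{i\le n}$. Choose $h_\sigma\in\arg\min_{h\in\mathcal H}R(h,S_\sigma)$ as a function of $S_\sigma$ alone.
> 2. Set $\mathcal G=\mathcal H$ and $E=\{\pm1\}^n$.
> 3. While $\mathrm{vc}(\mathcal G\circ\mathcal T)>k$ and some $x$ receives each label from more than $\eta|E|$ of the predictors $(h_\sigma)_{\sigma\in E}$: choose $y$ by Lemma 2.2(c), and set $\mathcal G\leftarrow\mathcal G_{(x,y)}$ and $E\leftarrow\{\sigma\in E:h_\sigma(x)=y\}$.
>
> **Output:** If $\mathrm{vc}(\mathcal G\circ\mathcal T)\le k$, a minimizer of $R(h,S^\circ)$ over $\mathcal G$. Otherwise, the pointwise majority of $(h_\sigma)_{\sigma\in E}$.

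The minima exist because empirical risks take finitely many values.

**Theorem 2.3.** Let $k\ge\kappa$ be an integer with $\ell=\mathrm{lit}_k(\mathcal H,\mathcal T)<\infty$. For any $\mathcal D$ and any $\varepsilon,\delta\in(0,1/2)$, Algorithm 1 solves Objective 1 with
$$m=O\left(\frac{k+\ell\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).$$
In particular, the sample complexity of Objective 1 is
$$O\left(\frac{\min\{\mathrm{vc}(\mathcal H\circ\mathcal T),\ \kappa+\mathrm{lit}(\mathcal H)\log(1/\varepsilon)\}+\log(1/\delta)}{\varepsilon^2}\right).$$

*Proof.* The second bound follows from the first and Lemma 2.2(a,b).

By Lemma 2.2(a,c), the loop runs at most $\ell$ times. At termination, therefore, $|E|\ge\eta^\ell2^n$, and $h_\sigma\in\mathcal G$ for all $\sigma\in E$. Fix $h^\star\in\mathcal H$ with $R(h^\star,\mathcal D)\le\mathsf{OPT}_\infty+\eta$, and define
$$
\begin{aligned}
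a(\sigma)&=\sup_T|\mathrm{err}(h_\sigma,T(\mathcal D))-\mathrm{err}(h_\sigma,T(S_{-\sigma}))|,\\
b(\sigma)&=\sup_T|\mathrm{err}(h^\star,T(\mathcal D))-\mathrm{err}(h^\star,T(S_\sigma))|,\\
\Delta_{\mathcal F}(\sigma)&=\sup_{f\in\mathcal F}\big(\mathrm{err}(f,S_{-\sigma})-\mathrm{err}(f,S_\sigma)\big).
\end{aligned}
$$
Whenever $h_\sigma\circ T\in\mathcal F$, the optimality of $h_\sigma$ on $S_\sigma$ gives
$$
\begin{aligned}
\mathrm{err}(h_\sigma,T(\mathcal D))&\le R(h_\sigma,S_\sigma)+a(\sigma)+\Delta_{\mathcal F}(\sigma)\\
&\le R(h^\star,\mathcal D)+a(\sigma)+b(\sigma)+\Delta_{\mathcal F}(\sigma).
\end{aligned}\tag{3}
$$

We next bound the averages of these deviations over $E$. With $c_0$ from Proposition A.1, put
$$L=\ell\ln\frac1\eta+\ln\frac3\delta,\qquad \lambda=\sqrt{2nL},\qquad \rho=c_0\sqrt{\frac{k+\ell+1}{n}},\qquad \xi=\rho+\sqrt{\frac{2L}{n}}.$$
The stated sample size ensures $\xi\le\eta/2$. Suppose a function $\phi$ on $\{\pm1\}^n$ satisfies, for uniform $\sigma$,
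$$\mathbb E_\sigma e^{\lambda\phi(\sigma)}\le\frac3\delta\exp\left(\lambda\rho+\frac{\lambda^2}{2n}\right).\tag{4}$$
Then Jensen's inequality gives
$$\frac1{|E|}\sum_{\sigma\in E}\phi(\sigma)\le\frac1\lambda\ln\left(\eta^{-\ell}\,\mathbb E_\sigma e^{\lambda\phi(\sigma)}\right)\le\rho+\frac L\lambda+\frac\lambda{2n}=\xi.\tag{5}$$

For fixed $\sigma$, the sample $S_{-\sigma}$ is independent of $h_\sigma$. Also $\kappa(h_\sigma),\kappa(h^\star)\le k$. Proposition A.1(i) and Markov's inequality therefore show that $a$ and $b$ both satisfy (4) with probability at least $1-2\delta/3$ over the pairs. Fix such pairs. By Proposition A.1(ii), $\Delta_{\mathcal F}$ satisfies (4) for every $\mathcal F$ of VC dimension at most $k+\ell$. This includes classes that depend on the pairs.

*Case 1: $\mathrm{vc}(\mathcal G\circ\mathcal T)\le k$.* Apply (3) with $\mathcal F=\mathcal G\circ\mathcal T$, take the supremum over $T$, and average over $E$. By (5), some $h\in\mathcal G$ has $R(h,\mathcal D)\le R(h^\star,\mathcal D)+3\xi$.

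The sample $S^\circ$ is independent of $\mathcal G$. By Proposition A.1(i) and Markov's inequality, its uniform deviation over $\mathcal G\circ\mathcal T$ exceeds $\xi$ with probability at most $e^{-L}\le\delta/3$. Outside this event, $R(\hat h,\mathcal D)\le R(h^\star,\mathcal D)+5\xi$.

*Case 2: the output is the majority vote.* By the stopping condition, at every point at most an $\eta$ fraction of $(h_\sigma)_{\sigma\in E}$ disagrees with $\hat h$. Fix $T$ and apply (3) and (5) with $\mathcal F=\mathcal H\circ T$, as Lemma 2.2(d) permits. We get
$$\mathrm{err}(\hat h,T(\mathcal D))\le\eta+\frac1{|E|}\sum_{\sigma\in E}\mathrm{err}(h_\sigma,T(\mathcal D))\le R(h^\star,\mathcal D)+\eta+3\xi.$$
This holds for every $T$ on the same event.

In both cases, $R(\hat h,\mathcal D)\le\mathsf{OPT}_\infty+7\eta/2\le\mathsf{OPT}_\infty+\varepsilon$. ∎

The factor $\log(1/\varepsilon)$ cannot be removed, even for classes of VC dimension one.

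**Theorem 2.4.** For every integer $\ell\ge1$ and $\varepsilon\in(0,1/64]$, there are finite $\mathcal X,\mathcal H,\mathcal T$ with $\mathrm{vc}(\mathcal H)=1$, $\kappa\le2$ and $\mathrm{lit}(\mathcal H)\le\ell$ such that every learner solving Objective 1 with $\delta=1/8$ needs
$$m\ge\frac{\max\{\ell\log_2(1/\varepsilon),\ \mathrm{vc}(\mathcal H\circ\mathcal T)\}}{1536\,\varepsilon^2}.$$

The proof is in Appendix B. The remaining terms of Theorem 2.3 are needed for a classical reason. If $\mathcal T=\{\mathrm{id}\}$ and $\mathrm{vc}(\mathcal H)=k$, then $\kappa=\mathrm{lit}_k=0$, and agnostic learning requires $\Omega((k+\log(1/\delta))/\varepsilon^2)$ examples (Anthony and Bartlett, 1999, Chapter 5).

Hence, for $k\ge2$, $\ell\ge0$ and $\varepsilon,\delta<1/64$, the worst-case sample complexity over pairs with $\kappa\le k$ and $\mathrm{lit}_k\le\ell$ is
$$\Theta\left(\frac{k+\ell\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).$$

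### 2.1 Examples and Comparison of Guarantees

**The hard instances for proper learning.** In the construction behind MSA's Theorem 2.2, each $N$-subset $P\subseteq[3N]$ has a map $T_P$ sending $x_1,\dots,x_{3N}$ to private copies. We take $T_P$ to fix all other points. The classifier $h_P$ is negative exactly on $\{T_P(x_i):i\in P\}$.

These negative sets are disjoint, so $\mathrm{lit}(\mathcal H)=1$. Each $h_P\circ\mathcal T$ contains two functions, so $\kappa=1$. Theorem 2.3 thus needs $O(\log(1/(\varepsilon\delta))/\varepsilon^2)$ examples for every $N$, even in the agnostic case. In contrast, $\mathrm{vc}(\mathcal H\circ\mathcal T)\ge N$.

**Intermediate values of $k$.** Let $\mathcal H=\mathcal H_1\cup\mathcal H_2$ and $k=\max\{\kappa,\mathrm{vc}(\mathcal H_2\circ\mathcal T)\}$. Every tree of depth $\mathrm{lit}(\mathcal H_1)+1$ has a path consistent with no member of $\mathcal H_1$. Hence $\mathrm{lit}_k(\mathcal H,\mathcal T)\le\mathrm{lit}(\mathcal H_1)+1$. The resulting bound involves neither $\mathrm{vc}(\mathcal H_1\circ\mathcal T)$ nor $\mathrm{lit}(\mathcal H_2)$.

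**Some dependence on $\mathcal T$ is necessary.** Take blocks $B_+,B_-$ of $N^2$ points, labeled $+$ and $-$, and one more point $z$. Let $\mathcal H=\{h_+,h_-\}$, where $h_y$ is correct on both blocks and $h_y(z)=y$. For each $N$-subset $P$ of either block, let $T_P$ send $P$ to $z$ and fix all other points.

Draw $y$ uniformly. Spread half the mass uniformly on $B_{-y}$ and half on a random $N$-subset of $B_y$. Then $\mathsf{OPT}_\infty\le1/(2N)$, whereas $\hat h(z)\ne y$ forces risk at least $1/2$. For either $y$, the law of the sample is within total variation distance $O(m^2/N)$ of uniform sampling from $B_+\cup B_-$, by a union bound on repeated points. So $\Omega(\sqrt N)$ examples are needed for small constant $\varepsilon,\delta$.

## 3 Arbitrary Collections of Transformations

In the last example, every hypothesis has large empirical worst-case risk. For Littlestone classes this is the only obstacle: whatever value the sample attains can be nearly attained on the population.

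**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $1\le\ell=\mathrm{lit}(\mathcal H)<\infty$, let $\mathcal T$ be arbitrary, and let $m\ge2$ and $\delta\in(0,1/2)$. There is a learner such that, for every $\mathcal D$, with probability at least $1-\delta$,
$$R(\hat h,\mathcal D)\le\min_{h\in\mathcal H}R(h,S)+C\sqrt{\frac{\ell\ln(m/\delta)}m}.$$

By Proposition A.1, this learner competes to within $\varepsilon$ with any fixed $h^\star\in\mathcal H$ from
$$O\left(\frac{\kappa(h^\star)+\ell\log(\ell/(\varepsilon\delta))}{\varepsilon^2}\right)$$
examples, without knowing $\kappa(h^\star)$. If $h^\star$ is invariant under all of $\mathcal T$ on a set of $\mathcal D$-probability one, then $R(h^\star,S)=\mathrm{err}(h^\star,S)$. In that case the term $\kappa(h^\star)$ can be dropped, even if it is infinite.

The rate is also essentially optimal. On the instances of Theorem 2.4, $\min_hR(h,S)\le\mathsf{OPT}_\infty+O(1/\sqrt m)$ with probability $15/16$, because $\kappa\le2$. So for $\delta=1/16$ and $m/\ell$ above an absolute constant, the last term must be $\Omega(\sqrt{\ell\log(m/\ell)/m})$.

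**The learning rule.** We sample a classifier with exponential weights. To make this possible for infinite classes, we sample from a finite set in which large families of nearly agreeing classifiers are represented by their majority votes.

A *weighting* is a finitely supported map $u:\mathcal Y^{\mathcal X}\to[0,\infty)$, with total mass $|u|$. A nonzero weighting is a *$\gamma$-cluster at* $c\in\mathcal Y^{\mathcal X}$ if
$$u(c)\le\gamma|u|\qquad\text{and}\qquad u(\{g:g(x)\ne c(x)\})\le\gamma|u|\quad\text{for every }x.$$
In particular, no single function has weight above $\gamma|u|$. A finite set of functions is *$p$-thin* if it supports no $(1/p)$-cluster.

Put $\beta=\sqrt{\ell\ln(m/\delta)/m}$. We may assume $\beta<1/9$, since otherwise the theorem is trivial. Then $m\ge81\ell$ and $\beta\ge m^{-1/2}$. Set
$$\eta=\beta\delta/4,\qquad \gamma=1/(4m),\qquad p=4m\ell,\qquad K=\ell/\eta.$$
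Call a weighting *admissible at $c$* if it is a $\gamma$-cluster at $c$ with $2p$-thin support.

> **Algorithm 2: Sampling from a Thin Set**
>
> 1. Set $w_0(h)=e^{-\beta mR(h,S)}$ on $\mathcal H$, and $w_0=0$ elsewhere.
> 2. With $\sup\emptyset=0$, define for every $c\in\mathcal Y^{\mathcal X}$
> $$w_{t+1}(c)=\max\big\{w_0(c),\ K\sup\{|u|:u\le w_t\text{ is admissible at }c\}\big\}.$$
> Let $w=\sup_tw_t$.
> 3. Let $M=\sup\{w(A):A\text{ is }p\text{-thin}\}$. Choose a $p$-thin set $A$ with $w(A)\ge(1-\eta)M$.
>
> **Output:** one $\hat h\in A$, drawn with probability $w(\hat h)/w(A)$.

The next two lemmas are proved in Appendix C. The first shows that the rule is well defined and favors small empirical risk. The second shows that the choice of $A$ hardly matters.

**Lemma 3.2.** We have $0<M<\infty$. A $p$-thin set contains at most $(2p)^\ell$ functions of positive weight. Every $g\in\mathcal Y^{\mathcal X}$ satisfies
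$$w(g)\le2(16pK)^\ell e^{-\beta mR(g,S)}.$$

**Lemma 3.3.** For any two $p$-thin sets $A,A'$, we have $w(A\cup A')\le(1+\eta)M$.

*Proof of Theorem 3.1.* We bound the empirical risk, prove stability, and deduce generalization.

*Empirical risk.* Let $\tau=\min_{h\in\mathcal H}R(h,S)$. Singletons are $p$-thin, so $M\ge e^{-\beta m\tau}$. Lemma 3.2 gives
$$\Pr[R(\hat h,S)>\tau+t\mid S]\le4(32p^2K)^\ell e^{-\beta mt}.$$
Since $\ln(32p^2K)=O(\ln(m/\delta))$, this is at most $\delta/2$ for some $t=O(\beta)$.

*Stability.* Let $S'$ differ from $S$ in one example, and use primes for its associated quantities. Then $e^{-\beta}w_0\le w_0'\le e^\beta w_0$. Step 2 is monotone and positively homogeneous in $w_0$, and thinness does not depend on the sample. So the same comparison holds between $w$ and $w'$, and between $M$ and $M'$.

Lemma 3.3, applied to $S'$, yields
$$w'(A\setminus A')=w'(A\cup A')-w'(A')\le2\eta M'.$$
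Let $\pi,\pi'$ be the output distributions. Using $(1-\eta)^{-1}\le e^\beta$, we obtain
$$\pi(A\setminus A')\le\frac{2\eta e^{2\beta}}{1-\eta}\le3\eta,\qquad \pi(g)\le e^{3\beta}\pi'(g)\quad\text{for }g\in A\cap A'.$$
Thus the rule is $(3\beta,3\eta)$-differentially private.

*Generalization.* For each classifier $g$, fix $T_g\in\mathcal T$ with $\mathrm{err}(g,T_g(\mathcal D))\ge R(g,\mathcal D)-\beta$. This choice does not use the sample. Hence the map from $S$ to the predicate $(x,y)\mapsto\mathbf 1[\hat h(T_{\hat h}(x))\ne y]$ is also $(3\beta,3\eta)$-differentially private.

Proposition A.2 applies, because $3\beta<1/3$, $\eta/\beta=\delta/4$, and $9\beta^2m\ge\log(16/\delta)$. With probability at least $1-\delta/4$,
$$R(\hat h,\mathcal D)\le\mathrm{err}(\hat h,T_{\hat h}(S))+55\beta\le R(\hat h,S)+55\beta.$$
A union bound with the first step completes the proof. ∎

## 4 Necessity of Finite Littlestone Dimension

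Theorem 2.4 concerns particular classes. The next result shows that every class of infinite Littlestone dimension has a hard collection of transformations.

**Theorem 4.1.** For any class $\mathcal H$, the following are equivalent:

1. $\mathrm{lit}(\mathcal H)<\infty$.
2. For every $\mathcal T$ with $\kappa<\infty$, Objective 1 has finite sample complexity for all $\varepsilon,\delta$.

Moreover, suppose $\mathrm{vc}(\mathcal H)=d<\infty$ and $\mathrm{lit}(\mathcal H)=\infty$. Then some countable $\mathcal T$ with $\kappa\le\log_2(2d+3)$ has the following property. For every learner, sample size and $\xi\in(0,1)$, there is a distribution with $\mathsf{OPT}_\infty\le1/6$ on which $R(\hat h,\mathcal D)\ge1/3-\xi$ with probability at least $1-\xi$.

The proof is in Appendix D. For thresholds on the line, for example, there is a collection with $\kappa\le2$ under which no learner achieves an approximation factor below two. By Proposition A.1, a guarantee like Theorem 3.1 implies statement 2, so such a guarantee also requires finite Littlestone dimension.

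## 5 Related Work and Discussion

**Transformation-Invariant Learning.** The model, the empirical min-max rule and the question about improper learning are due to MSA. Their oracle reduction outputs a mixture that randomizes at prediction time. Our upper and lower bounds concern a single classifier, as their main theorem does.

**Adversarially Robust Learning.** Montasser, Hanneke and Srebro (2019) showed that improper learning is necessary and sufficient for VC classes when the supremum over attacks lies inside the expectation. Montasser (2026) and Hanneke and Shaeiri (2026) obtained bounds linear in the VC dimension by bagging. Step 1 of Algorithm 1, and the comparison of retained with omitted examples, are close to their methods. The paired sample and the change of measure in (5) are standard in information-theoretic generalization bounds (Steinke and Zakynthinou, 2020).

**Littlestone Classes and Privacy.** Restricting a family until it nearly agrees everywhere is the argument for $\varepsilon$-good sets of Malliaris and Shelah (2014). Step 3 of Algorithm 1 is a relative version of it.

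Private learning of Littlestone classes was established by Bun, Livni and Moran (2020). It was improved using irreducible classes by Ghazi et al. (2021) and Lyu (2025), and Moran and Yan (2026) obtained nearly linear dependence on the dimension. Algorithm 2 belongs to this line of work and is a form of the exponential mechanism (McSherry and Talwar, 2007). We claim no priority for nearly linear private learning. We give a full construction because our score $R(h,S)$ is not a sum over examples. Thinness is a fractional relative of the extended teaching dimension (Hegedűs, 1995), and Lemma C.1(d) is a finite analogue of the rank decrease under Cantor–Bendixson derivatives.

**Multi-Distribution Learning.** Zhang et al. (2024) prove a sample complexity gap between mixtures and proper classifiers. Larsen, Montasser and Zhivotovskiy (2024) show that derandomization is computationally hard in general, and give a structural condition under which it is possible. Those works assume separate sample access to finitely many distributions.

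**Limitations.** Our rules are not computationally efficient. Theorem 4.1 characterizes classes $\mathcal H$, and Theorem 2.4 gives worst-case optimality. The exact sample complexity of each individual pair $(\mathcal H,\mathcal T)$ remains open.

## A Uniform Convergence and Stability

**Proposition A.1.** There is an absolute constant $c_0$ such that, for every nonempty class $\mathcal F$ with $\mathrm{vc}(\mathcal F)\le v$ and every $\lambda>0$,
$$\mathbb E e^{\lambda\Delta}\le\exp\left(\lambda c_0\sqrt{\frac{v+1}n}+\frac{\lambda^2}{2n}\right)$$
in each of the following cases:

- (i) $\Delta=\sup_{f\in\mathcal F}|\mathrm{err}(f,S)-\mathrm{err}(f,\mathcal D)|$, with $S\sim\mathcal D^n$.
- (ii) $\Delta=\Delta_{\mathcal F}(\sigma)$, with the $n$ pairs fixed and $\sigma$ uniform.

*Proof.* The Rademacher average of a class of VC dimension at most $v$ on any $n$ points is $O(\sqrt{(v+1)/n})$ (Boucheron et al., 2013, Chapter 13). This bounds $\mathbb E\Delta$ in (i) by symmetrization. In (ii), $\mathbb E\Delta$ is at most the sum of two such averages.

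In both cases, changing one of the $n$ independent coordinates changes $\Delta$ by at most $2/n$. The bounded differences inequality gives $\mathbb Ee^{\lambda(\Delta-\mathbb E\Delta)}\le e^{\lambda^2/(2n)}$. ∎

An algorithm $\mathbb A$ is *$(\varepsilon_0,\delta_0)$-differentially private* if $\Pr[\mathbb A(S)\in F]\le e^{\varepsilon_0}\Pr[\mathbb A(S')\in F]+\delta_0$ for every event $F$ and all $S,S'$ differing in one example.

**Proposition A.2** (Bassily et al., 2016, Theorem 7.2, specialized to predicates). Let $\varepsilon_0\in(0,1/3)$, $\delta_0\in(0,\varepsilon_0/4)$ and $m\ge\varepsilon_0^{-2}\log(4\varepsilon_0/\delta_0)$. Suppose an $(\varepsilon_0,\delta_0)$-differentially private algorithm outputs a $\{0,1\}$-valued predicate $\varphi$ on input $(z_1,\dots,z_m)\sim\mathcal D^m$. Then
$$\Pr\left[\Big|\frac1m\sum_i\varphi(z_i)-\mathbb E_{\mathcal D}\varphi\Big|\ge18\varepsilon_0\right]\le\frac{\delta_0}{\varepsilon_0}.$$

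## B Proofs for Section 2

*Proof of Lemma 2.2.* Part (a) is the definition at depth zero.

(b) Suppose $\mathcal H$ $k$-shatters a tree of depth $\mathrm{lit}(\mathcal H)<\infty$. Since $k\ge\kappa$, every leaf class has two distinct members. Placing a point where they disagree at each leaf gives a deeper shattered tree, a contradiction.

(c) Let $r=\mathrm{lit}_k(\mathcal G,\mathcal T)$. If both restrictions had dimension at least $r$, each would $k$-shatter a tree of depth $r-1$. Joining the two trees under $x$ gives a $k$-shattered tree of depth $r$, a contradiction.

(d) Let $\ell=\mathrm{lit}_k(\mathcal H,\mathcal T)<\infty$, and suppose $\mathcal H\circ T$ shatters $x_1,\dots,x_{\ell+k+1}$. Label all nodes at level $i$ of a depth-$\ell$ tree by $T(x_i)$. For every path $Q$, the class $\mathcal H_Q\circ T$ shatters the remaining $k+1$ points. So the tree is $k$-shattered, a contradiction. ∎

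*Proof of Theorem 2.4.* Some of the transformations will force any good classifier to select a leaf of a tree. The others make selecting a good leaf statistically hard.

*Construction.* Let $q$ be the power of two in $[1/(8\varepsilon),1/(4\varepsilon))$, and set
$$\omega=\frac1{4q}\in(\varepsilon,2\varepsilon],\qquad N=\ell\log_2q\ge\frac\ell2\log_2\frac1\varepsilon.$$
Take a complete $q$-ary tree of depth $\ell$ with root $r$, and identify its leaves with $\{\pm1\}^N$. The domain consists of the nodes, a point $o$, and *source points* $a_0,\dots,a_q$ and $e_{i,\pm1}$ for $i\in[N]$. For each leaf $s$, let $h_s$ be positive exactly on the path from $r$ to $s$. These functions form $\mathcal H$.

There is one transformation per node. Each fixes $o$ and all nodes.

- For an internal node $v$, the map $T_v$ sends $a_0$ to $v$, sends $a_j$ to the $j$th child of $v$ for $j\ge1$, and sends every $e_{i,\pm1}$ to $o$.
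- For a leaf $s$, the map $T_s$ sends $a_1,\dots,a_q$ to $r$, sends each $e_{i,s_i}$ to $s$, and sends the remaining source points to $o$.

*Dimensions.* Two incomparable nodes cannot both be positive, and a positive node has positive ancestors. Hence $\mathrm{vc}(\mathcal H)=1$. An online learner can predict $+$ exactly on the path to the deepest node known to be positive. Each mistake increases that depth, so $\mathrm{lit}(\mathcal H)\le\ell$.

For fixed $s$, the functions in $h_s\circ\mathcal T$ differ only on source points. Their positive sets there have the forms
$$\emptyset,\qquad\{a_0,a_j\},\qquad\{a_1,\dots,a_q\},\qquad\{a_1,\dots,a_q\}\cup\{e_{i,s_i}:i\in[N]\}.$$
Each point of a shattered triple must lie in at least four distinct sets, and only $a_0$ can do so. Thus $\kappa\le2$. Finally, $|\mathcal H||\mathcal T|\le2^{2N+1}$ gives $\mathrm{vc}(\mathcal H\circ\mathcal T)\le3N$.

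*Distributions.* For $\theta\in\{\pm1\}^N$, define $\mathcal D_\theta$ as follows.

| Example | Mass |
|---|---|
| $(a_0,-)$, and each $(a_j,+)$ with $j\ge1$ | $\omega$ |
| each $(e_{i,\theta_i},-)$ | $1/(4N)$ |
| each $(e_{i,-\theta_i},-)$ | $(1/4+8\varepsilon)/N$ |
| $(r,+)$ | $1/4-\omega-8\varepsilon$ |

If $g(r)=+$ and $g(o)=-$, then, writing $d_H$ for Hamming distance,
$$
\begin{aligned}
\mathrm{err}(g,T_v(\mathcal D_\theta))&=\omega\big(\mathbf 1[g(v)=+]+\#\{\text{children of }v\text{ negative under }g\}\big),\\
\mathrm{err}(g,T_s(\mathcal D_\theta))&=\mathbf 1[g(s)=+]\,\big(1/4+8\varepsilon\, d_H(s,\theta)/N\big).
\end{aligned}
$$
Hence $\mathsf{OPT}_\infty\le R(h_\theta,\mathcal D_\theta)=1/4$.

*Decoding.* Suppose an arbitrary classifier $g$ has $R(g,\mathcal D_\theta)\le1/4+\varepsilon$. Then:

- $g(o)=-$, since otherwise every $T_v$ gives error above $1/2$.
- $g(r)=+$, since otherwise every $T_s$ gives error at least $1/2-10\varepsilon>1/4+\varepsilon$.
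- Every positive internal node $v$ has a positive child, since otherwise $T_v$ gives error $1/4+\omega$.

So $g$ has a positive leaf, and every positive leaf $s$ satisfies $d_H(s,\theta)\le N/8$. Let $\hat s$ be the first leaf that the learner's output labels positive, or a fixed leaf if there is none. A learner that succeeds with probability $7/8$ has $\mathbb E\,d_H(\hat s,\theta)\le15N/64<N/4$ for every $\theta$.

*Testing.* We use Assouad's argument. If $\theta,\theta'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_\theta\|\mathcal D_{\theta'})=\frac{8\varepsilon}N\ln(1+32\varepsilon)\le\frac{256\varepsilon^2}N.$$
If $m\le N/(512\varepsilon^2)$, Pinsker's inequality gives $\mathrm{TV}(\mathcal D_\theta^m,\mathcal D_{\theta'}^m)\le1/2$. For uniform $\theta$, each coordinate of $\hat s$ is then wrong with probability at least $1/4$, a contradiction. Thus $m>N/(512\varepsilon^2)$, which gives both bounds. ∎

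## C Proofs for Section 3

**Lemma C.1.** Let $q>1$.

- (a) Singletons and subsets of $q$-thin sets are $q$-thin. The union of two $q$-thin sets is $2q$-thin.
- (b) Suppose $u\ne0$ has $q$-thin support and no function carries more than half its mass. Then at some $x$, both labels have mass at least $|u|/(2q)$.
- (c) A nonempty $q$-thin set $A$ has $|A|\le(2q)^{\mathrm{lit}(A)}$.
- (d) Let $0\le d=\mathrm{lit}(A)<q-1$. The centers of the $(1/q)$-clusters supported on $A$ form a class of Littlestone dimension less than $d$.

*Proof.* (a) The first statement is immediate. A $1/(2q)$-cluster supported on $A\cup A'$ has at least half its mass on one of the two sets. Its restriction to that set is a $(1/q)$-cluster.

(b) Let $c$ be the pointwise weighted majority, and let $u'$ be $u$ with its weight at $c$ removed. Then $|u'|\ge|u|/2$, and $u'$ is not a $(1/q)$-cluster at $c$. So at some $x$, mass greater than $|u|/(2q)$ disagrees with $c$. The label $c(x)$ has mass at least $|u|/2$.

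(c) The case $|A|=1$ is clear. Otherwise apply (b) to the uniform weighting, pass to a side of smaller Littlestone dimension, and use induction.

(d) Suppose the centers shatter a tree of depth $d$. For each path $Q$, take a center $c$ consistent with $Q$ and a cluster at $c$. At most a $(d+1)/q<1$ fraction of its mass lies on $c$ or is inconsistent with $Q$. So some $g\in A_Q$ differs from $c$, say at $x$.

Likewise, at most a $(d+1)/q$ fraction is inconsistent with $Q$ extended by $(x,c(x))$. Hence $A_Q$ takes both labels at $x$. Doing this for every $Q$ shows that $A$ shatters a tree of depth $d+1$, a contradiction. ∎

We record two properties of the weights. First, $w_t$ is nondecreasing in $t$. If $u\le w$ is a weighting and $0<s<1$, then $su\le w_t$ for large $t$, because $u$ has finite support. Therefore
$$w(c)=\max\big\{w_0(c),\ K\sup\{|u|:u\le w\text{ is admissible at }c\}\big\}.\tag{6}$$

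Second,
$$\text{if }w(g)>0,\text{ then on any }3m\text{ points }g\text{ agrees with some member of }\mathcal H.\tag{7}$$
Indeed, $3m\gamma<1$, so the support of a $\gamma$-cluster contains a function agreeing with its center on those points. Induction on $t$ proves (7). In particular, $\mathrm{lit}(\{g:w(g)>0\})\le\ell$.

*Proof of Lemma 3.2.* Fix $\theta>0$, and put $B_{-1}=0$ and $B_d=2\theta(16pK)^d$ for $d\ge0$.

**Claim.** Let $Q$ be a labeled sequence with $d=\mathrm{lit}(\mathcal H_Q)$, $|Q|+d\le2m$, and $w_0\le\theta$ on $\mathcal H_Q$. If a weighting $u\le w$ has $2p$-thin support consisting of functions consistent with $Q$, then $|u|\le B_d$.

We use induction on $d$. For $d=-1$, (7) forces $u=0$. Now let $d\ge0$ and $u\ne0$.

Suppose first that no function carries more than half of $u$. By Lemma C.1(b), there is an $x$ where both labels have mass at least $|u|/(4p)$. Extend $Q$ by a label at $x$ that lowers $\mathrm{lit}(\mathcal H_Q)$, and restrict $u$ accordingly. The induction hypothesis gives
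$$|u|\le4pB_{d-1}.\tag{8}$$

Otherwise, $|u|\le2w(c)$ for some $c$ consistent with $Q$, and $w_0(c)\le\theta$. Let $u'\le w$ be admissible at $c$. Since $\gamma|Q|\le1/2$, its restriction to functions consistent with $Q$ keeps at least half its mass. No function carries more than a $2\gamma\le1/2$ fraction of this restriction. So (8) applies to the restriction and gives $|u'|\le8pB_{d-1}$. By (6),
$$|u|\le\max\{2\theta,\ 16pKB_{d-1}\}\le B_d.$$
This proves the claim.

Taking $Q$ empty and $\theta=1$ shows that $w$ and $M$ are finite. Singletons from $\mathcal H$ give $M>0$. The cardinality bound follows from Lemma C.1(c) and (7).

Finally, given $g$, choose $T$ attaining $R(g,S)$. Let $Q$ consist of the $m$ transformed sample points, labeled by $g$. Every $h\in\mathcal H_Q$ has $R(h,S)\ge\mathrm{err}(h,T(S))=R(g,S)$. Apply the claim with $\theta=e^{-\beta mR(g,S)}$ to the weighting that puts mass $w(g)$ on $g$. ∎

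*Proof of Lemma 3.3.* The set $U=A\cup A'$ is $2p$-thin. Let $v_0$ be the restriction of $w$ to $U$. We repeatedly move the mass of clusters to their centers.

Given $v_i$, as long as the remaining support is not $p$-thin, subtract the largest possible multiple of a $(1/p)$-cluster supported there. Each subtraction shrinks the support, so the process stops. Sums of $(1/p)$-clusters with a common center are again $(1/p)$-clusters. We therefore obtain a finite decomposition
$$v_i=r_i+\sum_cu_{i,c},$$
where $r_i$ has $p$-thin support and $u_{i,c}$ is a $(1/p)$-cluster at $c$. Set $v_{i+1}(c)=|u_{i,c}|$ for these centers, and $v_{i+1}=0$ elsewhere.

The support of $v_0$ has Littlestone dimension at most $\ell$, so Lemma C.1(d) gives $v_{\ell+1}=0$. Hence
$$w(U)=\sum_{i=0}^{\ell}|r_i|,\qquad |r_0|\le M.$$

To bound the other terms, trace the mass at each center back to $U$. Let $\mu_{0,g}$ be the unit mass at $g$, and define
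$$\mu_{i+1,c}=\frac1{|u_{i,c}|}\sum_gu_{i,c}(g)\,\mu_{i,g}.$$
Each $\mu_{i,c}$ has total mass one, and induction on $i$ gives three facts:

- $\sum_cv_i(c)\mu_{i,c}\le v_0$, because $\sum_cu_{i,c}\le v_i$.
- At every $x$, the $\mu_{i,c}$-mass disagreeing with $c$ is at most $i/p$, because each step adds at most $1/p$.
- For $i\ge1$, no function has $\mu_{i,c}$-mass above $1/p$. This holds for $i=1$ and is preserved by mixtures.

Since $\ell/p=\gamma$, for $1\le i\le\ell$ and $v_i(c)>0$ the weighting $v_i(c)\mu_{i,c}$ is admissible at $c$ and is at most $w$. Equation (6) gives $w(c)\ge Kv_i(c)\ge Kr_i(c)$. Summing over the $p$-thin support of $r_i$ yields $|r_i|\le M/K$. Therefore
$$w(U)\le(1+\ell/K)M=(1+\eta)M.\qquad∎$$

## D Proofs for Section 4

*Proof of Theorem 4.1.* Statement 1 implies statement 2 by Theorem 2.3. If $\mathrm{vc}(\mathcal H)=\infty$, then statement 2 fails for $\mathcal T=\{\mathrm{id}\}$. It remains to prove the last assertion, so assume $\mathrm{vc}(\mathcal H)=d<\infty=\mathrm{lit}(\mathcal H)$.

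*Threshold sequences.* A class of infinite Littlestone dimension contains arbitrarily many thresholds, by results of Shelah and Hodges (see Alon et al., 2019, Theorem 3). That is, for every $L$ there are points $z_0,\dots,z_L$ and $h_0,\dots,h_L\in\mathcal H$ with $h_j(z_i)=+$ if and only if $i\ge j$.

We may also assume that every $h\in\mathcal H$ changes sign at most $2d$ times along the sequence. To see this, start with a much longer sequence, and color each increasing $(d+1)$-tuple by a pattern that $\mathcal H$ omits on it. Ramsey's theorem gives a subsequence of length $L+1$ on which all tuples omit the same pattern. A function with $2d+1$ sign changes has an alternating subsequence of length $2d+2$. Such a subsequence contains every pattern of length $d+1$, so the function is not in $\mathcal H$.

*Transformations.* For each $N\ge2$, let $L=\binom{N^2}{N}$, list the $N$-subsets of $[N^2]$ as $P_1,\dots,P_L$, and fix a sequence as above. Since $\mathcal X$ is infinite, we can choose pairwise disjoint sets of distinct points
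$$B_N=\{u_+,u_-\}\cup\{a_i,b_i:i\in[N^2]\}.$$
We suppress the dependence of the points on $N$.

On each $B_N$, let $T_0$ send $u_+$ and all $a_i$ to $z_L$, and send $u_-$ and all $b_i$ to $z_0$. It fixes all other points. For $j\in[L]$, let $T_{N,j}$ agree with $T_0$ except on the points $a_i,b_i$ of $B_N$, where
$$T_{N,j}(b_i)=z_j,\qquad T_{N,j}(a_i)=\begin{cases}z_j&i\in P_j,\\ z_{j-1}&i\notin P_j.\end{cases}$$
Let $\mathcal T$ consist of $T_0$ and all $T_{N,j}$.

Suppose $h\circ\mathcal T$ shatters a nonempty set $W$. Some member disagrees with $h\circ T_0$ on all of $W$, so $W$ lies in a single $B_N$. We count the patterns on $B_N$:

- $T_0$ and the maps $T_{N',j}$ with $N'\ne N$ give one pattern.
- The maps $T_{N,j}$ with $h(z_{j-1})=h(z_j)$ give at most two patterns.
- At most $2d$ maps remain.

Thus $2^{|W|}\le2d+3$, which is the claimed bound on $\kappa$.

*Distributions.* Let $\mathcal D_j$ put mass $1/3$ on each of $(u_+,+)$ and $(u_-,-)$, and mass $1/(6N)$ on each of $(a_i,+)$ and $(b_i,-)$ for $i\in P_j$.

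Under any $T_{N,j'}$, the classifier $h_j$ is correct on the images of $u_\pm$. It also gives the images of $a_i$ and $b_i$ the same label for every $i\in P_j$, so its error is $1/6$. Under all other maps its error is zero. Hence $\mathsf{OPT}_\infty\le1/6$.

*Lower bound.* Let $g$ be the learner's output. If $g(z_0)=+$ or $g(z_L)=-$, its risk is at least $1/3$; in that case put $\hat\jmath=1$. Otherwise, let $\hat\jmath$ be the first index with $g(z_{\hat\jmath-1})=-$ and $g(z_{\hat\jmath})=+$. Under $T_{N,\hat\jmath}$, the classifier $g$ errs on every $b_i$, and on every $a_i$ with $i\notin P_{\hat\jmath}$. In either case,
$$R(g,\mathcal D_j)\ge\frac13-\frac{|P_j\cap P_{\hat\jmath}|}{6N}.$$

Draw $j$ uniformly. A sample of size $m$ reveals at most $m$ members of $P_j$. Given the sample and the learner's randomness, $P_j$ is uniform among the $N$-subsets containing those members. Every other index therefore belongs to $P_j$ with probability at most $1/N$, and so $\mathbb E|P_j\cap P_{\hat\jmath}|\le m+1$. By Markov's inequality,
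$$\Pr\left[R(g,\mathcal D_j)<\frac13-\xi\right]\le\frac{m+1}{6N\xi}.$$
For large $N$ this is at most $\xi$. The same bound then holds for some fixed $j$. ∎
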